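# Link Tails and the Robustness of the High-Dimensional Covariate Balancing Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional covariate balancing propensity score estimator is known to be root-$n$ consistent under a misspecified propensity score model, provided that the limit of the fitted score is sparse and satisfies overlap. In this paper, we ask what remains when overlap is assumed only for the true propensity score. We work with a correct sparse linear outcome model and bounded covariates that satisfy an eigenvalue condition and a small-ball condition. For a regular link $\pi$, bounded outcome regression weights and at least $n$ covariates, we prove that the estimator is uniformly root-$n$ consistent if and only if $\liminf_{u\to\infty}u\pi(-u)>0$. In polynomial dimension, its exact worst-case rate is $(\log n)^{-1/2}$ for the probit link, $1/\log n$ for the logistic link, and $n^{-1/(\nu+1)}$ for the Student $t_\nu$ link with $\nu\ge1$. For the logistic link we find the sharp constant. We also give an example in which the interval based on the recommended regression weights has coverage tending to zero, although the least false parameter is sparse. Finally, if $1/\pi$ is Lipschitz, the same interval is valid without any assumption on the limit of the fitted score. Such a link can be chosen to agree with the logistic link at all probabilities above a given level.

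## 1 Introduction

Inverse probability weighting can be unstable when the propensity score model is wrong (Kang and Schafer, 2007). A widely used remedy is to fit the propensity score by balancing covariates (Hainmueller, 2012; Graham et al., 2012; Imai and Ratkovic, 2014). Ning, Peng and Imai (2020), hereafter NPI, developed this idea into the high-dimensional covariate balancing propensity score (HD-CBPS). They showed that, when a sparse linear outcome model holds, their estimator is root-$n$ consistent and asymptotically normal even if the propensity score model is wrong. Tan (2020b) proved a parallel result for an augmented estimator.

Both results impose overlap on the *least false* propensity score, which is the limit of the misspecified fit. A scientist may have good reasons to believe that every unit could have received either treatment. It is much harder to hold a belief about the limit of a wrong model. Without that assumption, the protection noted by NPI (Remark 3) is that balancing keeps the fitted score of every treated unit at or above $1/n$.

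In this paper, we ask how small the fitted score can be when the *true* score satisfies overlap, and what this costs. We assume a sparse linear outcome model and bounded, nondegenerate covariates, as detailed in Section 3.1. The answer is governed by the lower tail of the link function $\pi$.

First, let $u_n$ solve $\pi(-u_n)=u_n/n$, and define
$$
r_n^2=\frac1n\max_{1\le u\le u_n}\frac{1}{u\,\pi(-u)}. \tag{1}
$$
For regular links and bounded outcome regression weights, the error of HD-CBPS is $O_p(r_n)$. With $d\ge n$ covariates, this rate is attained whenever it is of larger order than $(\log d/n)^{1/2}$. In the same setting, uniform root-$n$ consistency holds exactly when the lower tail of $\pi$ is at least as heavy as the Cauchy tail.

Second, for the logistic link the fitted score of a treated unit can fall to $(\log n)/(\kappa n)$, where $\kappa$ is an explicit function of the overlap constant. The bound $1/n$ is therefore nearly attained. In our example, the confidence interval recommended by NPI has coverage tending to zero.

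Third, changing the tail of the link removes the problem. If $1/\pi$ is Lipschitz, the otherwise unchanged algorithm gives a valid interval for the population mean. Neither sparsity nor overlap is needed for the least false propensity score.

The slow rates are a property of the estimator and not of the estimation problem, since other methods attain the root-$n$ rate in similar settings (Athey et al., 2018; Liu et al., 2023). Section 3.5 gives a detailed comparison.

We use the following notation. The sample average is $\mathbb P_n$, the number of nonzero entries of $v$ is $\|v\|_0$, and $e_j$ is the $j$th coordinate vector. We put $L=\log\max(d,n)$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

## 2 The Methodology

### 2.1 Setup

We observe $n$ independent copies of $(X,T,Y)$. The covariate $X\in\mathbb R^d$ has first coordinate one, the treatment $T$ is binary, and $Y=Y(T)$. We estimate $\mu_1^*=E\{Y(1)\}$. The other half of the average treatment effect is handled by exchanging the two groups.

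The true propensity score is $\pi^*(X)=P(T=1\mid X)$, and $W^*=1/\pi^*(X)$ is the true weight. The working model $\pi(\beta^\top X)$ need not be correct. It is convenient to put $\theta=-\beta$ and
$$
\rho(u)=\frac1{\pi(-u)},\qquad R(u)=\int_0^u\rho(v)\,dv,\qquad \ell(\theta)=\mathbb P_n\{TR(\theta^\top X)-\theta^\top X\}.
$$
Thus $\rho$ increases from $1$ to $\infty$, and $\rho(u)=1+e^u$ for the logistic link. The convex function $\ell$ is the covariate balancing loss of NPI, that is, their negative quasi-likelihood with $w_1=1$. Its gradient is the imbalance
$$
\nabla\ell(\theta)=\mathbb P_n\{T\rho(\theta^\top X)-1\}X.
$$
The least false parameter is $\beta^o=-\arg\min_\theta E\ell(\theta)$.

### 2.2 HD-CBPS with a General Link

Let $w_2$ be a positive continuous function. The estimator of NPI is computed as follows.

**Step 1.** Let $\hat\theta$ minimize $\ell(\theta)+\lambda\|\theta\|_1$, with ties broken without using the outcomes. Put $\hat u=\hat\theta^\top X$ and $\hat W=\rho(\hat u)$.

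**Step 2.** With $\omega=Tw_2(-\hat u)$, let $\tilde\alpha$ minimize $\mathbb P_n\omega(Y-\alpha^\top X)^2+\lambda'\|\alpha\|_1$.

**Step 3.** Let $\tilde S$ consist of the intercept and the support of $\tilde\alpha$. Let $\tilde\theta$ minimize $\|\{\nabla\ell(\theta)\}_{\tilde S}\|_2$ among vectors that agree with $\hat\theta$ outside $\tilde S$. Put $\tilde W=\rho(\tilde\theta^\top X)$.

**Step 4.** Set $\hat\mu_1=\mathbb P_nT\tilde WY$.

For a fixed $\eta\in(0,1)$, the confidence interval is $\mathcal I=\hat\mu_1\pm z_{1-\eta/2}(\hat V/n)^{1/2}$, where $z_{1-\eta/2}$ is the normal quantile and
$$
\hat V=\mathbb P_n\{T\tilde W^2(Y-\tilde\alpha^\top X)^2+(\tilde\alpha^\top X-\hat\mu_1)^2\}.
$$
NPI allow a general $w_2$, such as $w_2=1$, when the outcome model is correct. To guard also against a wrong outcome model they recommend $w_2=\pi'/\pi^2$, which gives $\omega=T\rho'(\hat u)$. We call this the *recommended* $w_2$. It is bounded exactly when $1/\pi$ is Lipschitz.

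## 3 Theoretical Properties

### 3.1 Assumptions

The distribution and the dimension may change with $n$, while the constants below stay fixed. A conclusion that holds along every such sequence holds uniformly.

**Assumption 1 (Unconfoundedness and overlap).** $Y(1)\perp T\mid X$, and $c_0\le\pi^*(X)\le1-c_0$ for some $c_0\in(0,1/2)$.

**Assumption 2 (Outcome model).** $Y(1)=\alpha^{*\top}X+\epsilon$, where $\|\alpha^*\|_2\le C$ and $\|\alpha^*\|_0\le s_2$ for some $s_2\ge1$. Given $X$, the error $\epsilon$ has mean zero, sub-Gaussian norm at most $C$, and variance $\sigma^2(X)\ge c$.

**Assumption 3 (Design).** $\|X\|_\infty\le C$, and every unit vector $v$ satisfies $E(v^\top X)^2\le C$ and $E\min(|v^\top X|,1)\ge c$.

The last inequality is a small-ball condition. It follows from a lower eigenvalue bound if $E(v^\top X)^4\le C$ for all unit vectors $v$.

**Assumption 4 (Regular link).** $\pi$ is a fixed distribution function with a positive continuous density. Either $\rho'$ is bounded, or
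$$
(1+|u|)\rho'(u)\le C\rho(u)\{1+\log\rho(u)\}\quad\text{for all }u. \tag{2}
$$

This covers the logistic, probit and Student $t$ links. We put $\Lambda=1$ if $\rho'$ is bounded and $\Lambda=\log n$ otherwise.

**Assumption 5 (Sparsity and tuning).** $s_2\Lambda L=o(n^{1/2})$. The tuning parameters are $\lambda=A(L/n)^{1/2}$ and $\lambda'=A'(L/n)^{1/2}$, where $A$ and $A'$ are sufficiently large constants.

Apart from the factor $\Lambda$, this is the condition that NPI place on $s_2$. None of the assumptions involves $\beta^o$.

### 3.2 Rate of Convergence under Misspecified Propensity Score Models

In the present notation, $u_n\rho(u_n)=n$ and $nr_n^2=\max_{1\le u\le u_n}\rho(u)/u$.

**Theorem 1 (Upper bound).** *Suppose that Assumptions 1–5 hold and $w_2$ is bounded. With probability tending to one, the estimator exists, Step 3 balances $X_{\tilde S}$ exactly, and $n^{-2}\sum_iT_i\hat W_i^2\le Cr_n^2$. Moreover,*
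$$
\hat\mu_1-\mu_1^*=\mathbb P_n\{T\hat W\epsilon+\alpha^{*\top}X-\mu_1^*\}+o_p(r_n)=O_p(r_n). \tag{3}
$$

The rate has a simple explanation. True overlap implies that $\mathbb P_nT\hat W|\hat u|$ is bounded. Treated units with a large index $u$ can therefore carry a share of order at most $1/u$ of the total weight. Each has weight $\rho(u)$, so together they can add $\rho(u)/(nu)$ to the variance. There must be at least one such unit, which requires $u\rho(u)\lesssim n$. The next theorem shows that this worst case occurs.

**Theorem 2 (Lower bound).** *Suppose that Assumptions 4 and 5 hold, $w_2$ is bounded, and $d\ge n$. Let $K=K_n\to\infty$ satisfy $K\le\rho(K)\le n/K$ and $\lambda K\to0$. For every $c_0\in(0,1/2)$, there is a sequence of distributions satisfying Assumptions 1–3, with $\|\beta^o\|_0=O(K^2)$, such that*
$$
\liminf_{n\to\infty}P\left[|\hat\mu_1-\mu_1^*|\ge c\left\{\frac{\rho(K)}{nK}\right\}^{1/2}\right]>0 .
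$$

**Corollary 1 (Characterization of robust links).** *Suppose that Assumptions 4 and 5 hold, $w_2$ is bounded, and $d\ge n$.*

*(1) The estimator is root-$n$ consistent along every sequence satisfying Assumptions 1–3 if and only if $\liminf_{u\to\infty}u\pi(-u)>0$.*

*(2) If $r_n/\lambda\to\infty$, the rate $r_n$ in Theorem 1 cannot be improved.*

For $n\le d\le n^C$, the exact worst-case rates are therefore as follows. The last row is sharp by Theorem 4 below.

| Link | Order of $\pi(-u)$ | Worst-case rate |
|---|---|---|
| Probit | $u^{-1}e^{-u^2/2}$ | $(\log n)^{-1/2}$ |
| Logistic | $e^{-u}$ | $(\log n)^{-1}$ |
| Student $t_\nu$, $\nu>1$ | $u^{-\nu}$ | $n^{-1/(\nu+1)}$ |
| Student $t_\nu$, $\nu\le1$ (including Cauchy) | $u^{-\nu}$ | $n^{-1/2}$ |

**Remark 1 (Sparsity of the least false parameter).** In Theorem 2, $K$ may grow arbitrarily slowly. For the logistic link, uniform root-$n$ consistency thus fails under the added restriction $\|\beta^o\|_0\le s_1$ as soon as $s_1\to\infty$. If also $s_1\le c\log^2n$, the worst-case error is at least of order $n^{-1/2}\exp(c\sqrt{s_1})$.

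### 3.3 Asymptotic Distribution under the Logistic Link

For the logistic link we can identify the constant. Define
$$
\psi_+(u)=1-c_0\rho(u),\qquad \psi_-(u)=1-(1-c_0)\rho(u),\qquad G_\pm(a)=\max_u\psi_\pm(u)(u-a).
$$
The decreasing function $\psi_\pm$ vanishes at $\pm b_0$, where $b_0=\log\{(1-c_0)/c_0\}$. On $[-b_0,b_0]$, the continuous function $G_+$ decreases strictly to zero and $G_-$ increases strictly from zero. They cross at a single point $a_0$, and we put
$$
\kappa=G_+(a_0)=G_-(a_0).
$$
For example, $\kappa\approx0.45$ when $c_0=0.1$.

**Theorem 3 (Sharp constant and failure of coverage).** *Let $\pi$ be the logistic link, and suppose that Assumption 5 holds.*

*(1) Under Assumptions 1 and 3, $\;n^{-2}\sum_iT_i\hat W_i^2\le\{\kappa^2+o_p(1)\}/\log^2n$.*

*(2) Let $d\ge n$ and $c_0\in(0,1/2)$. There is a sequence of distributions satisfying Assumptions 1–3, with $\epsilon\sim N(0,1)$ and $\|\beta^o\|_0=O(\log^2n)$, such that for either a bounded or the recommended $w_2$,*
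$$
\frac{\log n}{n}\max_iT_i\tilde W_i\to_p\kappa,\qquad (\log n)(\hat\mu_1-\mu_1^*)\to_dN(0,\kappa^2).
$$

*(3) For the same sequence and the recommended $w_2$, we have $\hat V/n=O_p(\log^{-3}n)$. Consequently, $P(\mu_1^*\in\mathcal I)\to0$.*

In this example the true propensity score takes only the values $c_0$ and $1-c_0$, and it is a monotone function of one linear index. A single treated unit receives a share $\kappa/\log n$ of the weight, so its noise determines the error. The recommended regression gives the same unit so much weight that it nearly interpolates its outcome. The residual then hides that noise from $\hat V$.

**Remark 2 (Scope of the example).** When $d$ is polynomial in $n$, the example satisfies Assumptions 1 and 3–5 of NPI. It does not contradict their Proposition 1, whose remaining assumptions keep the least false score away from zero.

The phenomenon also affects related estimators. The limit law and the loss of coverage hold for the augmented estimator and interval of Tan (2020b). The limit law holds for unpenalized balancing of the $O(\log^2n)$ relevant covariates. Both facts are verified at the end of Section A.5.

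### 3.4 Honest Confidence Intervals under Heavy-Tailed Links

We next show that a suitable tail restores inference as well as the rate.

**Theorem 4 (Honest confidence intervals).** *Suppose that Assumptions 1–5 hold and $1/\pi$ is Lipschitz. Let $w_2$ be bounded, as the recommended choice now is.*

*(1) With probability tending to one, $c\le\hat V\le C$. Moreover, $n^{1/2}(\hat\mu_1-\mu_1^*)/\hat V^{1/2}\to_dN(0,1)$, and so $P(\mu_1^*\in\mathcal I)\to1-\eta$.*

*(2) If in addition $\pi^*(X)=\pi(\beta^{*\top}X)$ and $\lambda\|\beta^*\|_1\to0$, then (3) holds with $W^*$ in place of $\hat W$. The estimator then attains the variance bound $E\{\sigma^2(X)/\pi^*(X)\}+\operatorname{var}(\alpha^{*\top}X)$ of Hahn (1998).*

The difficulty in part (1) is that $\hat\theta$ need not be close to $\beta^o$ when $\beta^o$ is dense. We show that the conditional variance of the estimator nevertheless concentrates around a nonrandom sequence.

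**Remark 3 (Keeping the logistic model).** Fix a number $b$, and define a link by
$$
\rho_b(u)=\begin{cases}1+e^u,&u\le b,\\[2pt] 1+e^b\{2(u-b)+e^{-(u-b)}\},&u>b.\end{cases}
$$
This function is twice continuously differentiable, with $0<\rho_b'\le2e^b$. Theorem 4(1) holds for every $b$, so the choice of $b$ does not affect validity under a correct outcome model.

If $b>b_0$, a logistic model that satisfies Assumption 1 is also correct under the new link. The two links then agree in a neighborhood of all true indices. Hence the expansion in Proposition 2 of NPI, for a correct propensity score and a wrong outcome model, continues to apply under their assumptions.

### 3.5 Comparison with the Related Work

The closest results are Proposition 1 of NPI and the theory of Tan (2020a,b). They assume a sparse least false parameter and a lower bound on the least false score; see Assumption 1(ii) of Tan (2020b). Theorems 2 and 3 show that true overlap cannot replace this lower bound for the usual links. Theorem 1 quantifies the guarantee that remains. Theorem 4 removes both assumptions when $1/\pi$ is Lipschitz.

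The correspondence between links and measures of weight dispersion is well known (Deville and Särndal, 1992; Zhao, 2019; Wang and Zubizarreta, 2020). Deville and Särndal observed that exponential calibration can produce extreme weights, and they proposed restricted alternatives. Remark 3 is in that tradition. In a different setting, Schennach (2007) showed that empirical likelihood can lose root-$n$ consistency under misspecification, so that the choice of divergence matters for rates. To our knowledge, the rate (1), the characterization in Corollary 1 and the conclusions of Theorem 3 are new.

Athey et al. (2018) obtain root-$n$ inference from quadratic balancing weights and a sparse linear outcome model, without a propensity score model. Our Lemma 1 borrows their device of comparing the fitted weights with the true weights, which are approximately balancing. Bradic et al. (2019) relax the sparsity required of a correct logistic model, in the same direction as Theorem 4(2).

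Liu et al. (2023) allow either model to be arbitrary if the other is sparse, which is more than we prove on the outcome side. Their method splits the sample and constrains the weights by a known bound that depends on the overlap constant. Like Athey et al., they formulate inference for an average over the sampled covariates. Theorem 4 concerns the population mean and a sample-bounded weighting estimator, with no splitting and no cap on the weights.

## 4 Discussion

Several questions remain open. First, Theorem 1 requires a bounded $w_2$. For the logistic link with the recommended $w_2$ we have proved only the lower bound, and the worst case could be worse. Second, when $n^{-1/2}\ll r_n\lesssim\lambda$, Corollary 1 shows that root-$n$ consistency fails but does not give the exact rate.

Our examples change with $n$. They have bounded coordinates but are not uniformly sub-Gaussian in every direction, and stronger design assumptions may protect more links. Finally, the results are asymptotic and involve powers of $\log n$. We have not assessed their size in finite samples.

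## Appendix: Proofs

Inequalities between random quantities are asserted with probability tending to one, with nonrandom constants. Bounds in $\|\cdot\|_\infty$ attributed to Hoeffding's inequality include a union bound.

We use the following consequence of symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Suppose that the pairs $(\phi_i,X_i)$ are independent, $\|X_i\|_\infty\le C$, $\phi_i(0)=0$, and $\phi_i$ has Lipschitz constant $a_i$ on the relevant range. Then
$$
E\sup_{\|v\|_1\le b}\left|\frac1n\sum_i\{\phi_i(v^\top X_i)-E\phi_i(v^\top X_i)\}\right|\lesssim\frac{b\sqrt L}{n}\Big(\sum_iEa_i^2\Big)^{1/2}. \tag{A1}
$$

### A.1 Two Lemmas

**Lemma 1.** *Under Assumptions 1 and 3–5, Step 1 has a solution, $\|\nabla\ell(\hat\theta)\|_\infty\le\lambda$, and*
$$
\mathbb P_nT(\hat W-W^*)(\hat u-\theta^\top X)+\tfrac12\lambda\|\hat\theta\|_1\le\tfrac32\lambda\|\theta\|_1\quad\text{for all }\theta, \tag{A2}
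$$
$$
\mathbb P_nT\hat W(1+|\hat u|)+\lambda\|\hat\theta\|_1\lesssim1,\qquad \mathbb P_nT\hat W^2\lesssim nr_n^2, \tag{A3}
$$
$$
\rho'(\hat u_i+x)\lesssim\Lambda\min(\hat W_i,nr_n^2)\quad\text{whenever }T_i=1\text{ and }|x|\le1/\Lambda. \tag{A4}
$$

*Proof.* Put $g^*=\mathbb P_n(TW^*-1)X$. Hoeffding's inequality gives $\|g^*\|_\infty\le\lambda/2$. The interval $[1/(1-c_0),1/c_0]$ lies in the interior of the range of $\rho$. Hence, uniformly over $w$ in this interval and $u\in\mathbb R$,
$$
R(u)-wu\ge c|u|-C,\qquad \{\rho(u)-w\}u\ge c\rho(u)(1+|u|)-C. \tag{A5}
$$
Since $\ell(\theta)=\mathbb P_nT\{R(\theta^\top X)-W^*\theta^\top X\}+\theta^\top g^*$, the penalized loss is coercive and has a minimizer.

The optimality conditions give $\|\nabla\ell(\hat\theta)\|_\infty\le\lambda$ and $(\hat\theta-\theta)^\top\nabla\ell(\hat\theta)\le\lambda\|\theta\|_1-\lambda\|\hat\theta\|_1$. Substituting $\nabla\ell(\hat\theta)=\mathbb P_nT(\hat W-W^*)X+g^*$ proves (A2). Taking $\theta=0$ and using (A5) proves the first part of (A3).

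In particular, every treated unit has $\hat W_i(1+|\hat u_i|)\lesssim n$. We claim that it also has
$$
\hat W_i/(1+|\hat u_i|)\lesssim nr_n^2. \tag{A6}
$$
For $\hat u_i\le u_n$, this follows from the definition of $r_n$ and the monotonicity of $\rho$. For $\hat u_i>u_n$, the left side is $\lesssim n/u_n^2=\rho(u_n)/u_n\le nr_n^2$. Combining (A6) with the first part of (A3) gives the second part.

If $\rho'$ is bounded, (A4) is immediate. Otherwise (2) shows that $\log(1+\log\rho)$ is Lipschitz. As $\hat W_i\lesssim n$, we get $1+\log\rho\lesssim\log n$ within distance one of $\hat u_i$. By (2) again, $(\log\rho)'\lesssim\log n$ there. Thus $\rho(\hat u_i+x)\lesssim\hat W_i$ for $|x|\le1/\log n$. Now (2) gives $\rho'(\hat u_i+x)\lesssim\hat W_i\log n/(1+|\hat u_i|)$, and (A4) follows from (A6). ∎

**Lemma 2.** *Under the same assumptions, there are constants $M$ and $c$ such that, for every fixed $C_1$,*
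$$
\mathbb P_nT1\{|\hat u|\le M\}(v^\top X)^2\ge c\|v\|_2^2\quad\text{whenever }\|v\|_1\le C_1\sqrt{s_2}\|v\|_2. \tag{A7}
$$
*Moreover, $\mathbb P_n(v^\top X)^2\lesssim\|v\|_2^2+\lambda\|v\|_1^2$ for all $v$.*

*Proof.* For unit vectors, $ET\min(|v^\top X|,1)\ge3c_1$ for some $c_1>0$. By (A1), the empirical mean differs from this expectation by $O_p\{(s_2L/n)^{1/2}\}=o_p(1)$, uniformly over $\|v\|_1\le C_1\sqrt{s_2}$. By (A3), $\mathbb P_nT1\{|\hat u|>M\}\le c_1$ for large $M$. Thus $\mathbb P_nT1\{|\hat u|\le M\}|v^\top X|\ge c_1$, and the Cauchy–Schwarz inequality gives (A7). The last claim follows by applying Hoeffding's inequality to the entries of $\mathbb P_nXX^\top$. ∎

### A.2 Proof of Theorem 1

*The outcome regression.* Let $\delta=\tilde\alpha-\alpha^*$, and let $S$ be the support of $\alpha^*$. The weights $\omega_i$ are bounded functions of the covariates and treatments. Conditioning on these gives $\|\mathbb P_n\omega\epsilon X\|_\infty\le\lambda'/4$. Comparing the objective at $\tilde\alpha$ and $\alpha^*$ yields
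$$
\mathbb P_n\omega(\delta^\top X)^2\le\tfrac32\lambda'\|\delta_S\|_1-\tfrac12\lambda'\|\delta_{S^c}\|_1. \tag{A8}
$$
Hence $\|\delta\|_1\le4\sqrt{s_2}\|\delta\|_2$. Also, $\omega\ge cT1\{|\hat u|\le M\}$. Lemma 2 and $s_2\lambda\to0$ therefore give
$$
\|\delta\|_2\lesssim\sqrt{s_2}\lambda,\qquad\|\delta\|_1\lesssim s_2\lambda,\qquad\mathbb P_n(\delta^\top X)^2\lesssim s_2\lambda^2. \tag{A9}
$$

We bound the selected set by the usual argument (Bickel et al., 2009; Belloni and Chernozhukov, 2013). If $\tilde\alpha_j\ne0$, optimality implies $|\mathbb P_n\omega X_j\delta^\top X|\ge\lambda'/4$. Take any $k\le1/\lambda$ such indices. Let $v$ contain the signs of these averages at the chosen indices and zeros elsewhere. By Lemma 2 and (A9),
$$
k\lambda'/4\le\mathbb P_n\omega(v^\top X)(\delta^\top X)\lesssim(ks_2)^{1/2}\lambda .
$$
Thus $k\lesssim s_2=o(1/\lambda)$, and it follows that $|\tilde S|\lesssim s_2$.

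*The balancing step.* Let $\Delta$ be supported on $\tilde S$, with $\|\Delta\|_2=C_2\sqrt{s_2}\lambda$. Then $\max_i|\Delta^\top X_i|\to0$. Since $\rho'$ is bounded below on compact sets, (A7) gives
$$
\Delta^\top\nabla\ell(\hat\theta+\Delta)\ge-\lambda\|\Delta\|_1+c\|\Delta\|_2^2>0
$$
when $C_2$ is large. As a function of the coordinates in $\tilde S$, the loss $\ell(\hat\theta+\Delta)$ is strictly convex by (A7). It therefore has a unique stationary point, which lies inside this sphere. This point is the solution of Step 3.

From now on put $\Delta=\tilde\theta-\hat\theta$, so that $\|\Delta\|_1\lesssim s_2\lambda=o(1/\Lambda)$. By (A4),
$$
\max_iT_i|\tilde W_i/\hat W_i-1|\lesssim\Lambda s_2\lambda\to0. \tag{A10}
$$
Exact balance gives $\mathbb P_nT(\tilde W-\hat W)\Delta^\top X=-\Delta^\top\nabla\ell(\hat\theta)\lesssim s_2\lambda^2$. The summands on the left are nonnegative, so (A4) also gives
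$$
\mathbb P_nT(\tilde W-\hat W)^2\lesssim\Lambda nr_n^2s_2\lambda^2. \tag{A11}
$$

*The expansion.* Since $\tilde\alpha^\top\nabla\ell(\tilde\theta)=0$,
$$
\hat\mu_1-\mathbb P_n\{T\hat W\epsilon+\alpha^{*\top}X\}
=-\delta^\top\nabla\ell(\hat\theta)-\mathbb P_nT(\tilde W-\hat W)\delta^\top X+\mathbb P_nT(\tilde W-\hat W)\epsilon .
$$
The first term is $O_p(s_2\lambda^2)=o_p(n^{-1/2})$. By (A9) and (A11), the second is $O_p\{r_n(\Lambda n)^{1/2}s_2\lambda^2\}=o_p(r_n)$.

The third term is bounded by
$$
\sup_{\|v\|_1\le Cs_2\lambda}\big|\mathbb P_nT\{\rho(\hat u+v^\top X)-\rho(\hat u)\}\epsilon\big|.
$$
Apply (A1) conditionally on the covariates and treatments, with $a_i=C\Lambda T_i\hat W_i|\epsilon_i|$ from (A4). By (A3), the supremum is $O_p(s_2\lambda\sqrt L\,\Lambda r_n)=o_p(r_n)$.

Finally, $\mathbb P_nT\hat W\epsilon$ has conditional mean zero and variance $\lesssim r_n^2$, while $\mathbb P_n\alpha^{*\top}X-\mu_1^*=O_p(n^{-1/2})$. Since $n^{-1/2}\lesssim r_n$, this proves (3). ∎

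### A.3 A Family of Distributions

Let $4<s<d$, $J=\{1,\dots,s+1\}$ and $\iota=s^{-1/2}\sum_{j=2}^{s+1}e_j$. Take a vector of $d$ independent uniform signs, and let $\zeta$ be its orthogonal projection onto $\{e_1,\iota\}^\perp$.

Independently, let $Z$ take values in $\{-1,1\}\cup[\sqrt s/2,\sqrt s]$, and put $B=1\{|Z|=1\}$. Call a unit *ordinary* if $B=1$ and *rare* otherwise. Write $p=P(B=0)$ and $q=P(Z=1\mid B=1)$. Define
$$
X=e_1+Z\iota+B\zeta,\qquad
\pi^*(X)=\begin{cases}c_0,&Z>0,\\1-c_0,&Z<0.\end{cases} \tag{A12}
$$
Note that $Z=\iota^\top X$ and that $\zeta$ is independent of $(Z,T)$. Let $Y(1)=\epsilon\sim N(0,1)$ be independent of $(Z,\zeta,T)$. Then $\alpha^*=0$ and $\mu_1^*=0$.

**Lemma 3.** *If $q\in(0,1)$ is fixed, $p\to0$ and $ps=O(1)$, then Assumptions 1–3 hold and $\|\beta^o\|_0\le s+1$.*

*Proof.* Assumptions 1 and 2 are immediate. We have $\|X\|_\infty\le3$, and $E(v^\top X)^2\lesssim1+ps$ for unit vectors $v$. Given $B=1$, the variable $v^\top X$ has second moment at least $2\min(q,1-q)$ and a bounded fourth moment. The Paley–Zygmund inequality gives the small-ball condition.

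By (A5) and the small-ball condition, $E\ell$ is coercive and strictly convex. Projecting $\theta$ onto the span of $e_1$ and $\iota$ replaces $\theta^\top X$ by its conditional mean given $Z$. By Jensen's inequality, this does not increase $E\ell$. Hence $\beta^o$ lies in that span. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Define $a^*$ and $t^*>0$ by $\rho(a^*+t^*)=1/c_0$ and $\rho(a^*-t^*)=1/(1-c_0)$. In (A12), take
$$
s=\lceil(2K/t^*)^2\rceil,\qquad q=1/2,\qquad p=1/\{K\rho(K)\},
$$
and let $Z=\sqrt s$ for rare units. Then $s=o(n)$ and $ps=O(1)$, so Lemma 3 applies.

Let $N$ be the number of treated rare units. It is binomial with mean $c_0np\ge c_0$. By the Paley–Zygmund and Markov inequalities, $N\asymp np$ with probability bounded away from zero.

Put $\hat a=\hat\theta^\top e_1$ and $\hat t=\hat\theta^\top\iota$. All rare units have the fitted index $U=\hat a+\hat t\sqrt s$. We claim that, for a sufficiently small constant $c_1\in(0,1)$,
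$$
U\ge K\qquad\text{or}\qquad N\rho(U)/n\ge c_1/K. \tag{A13}
$$

Suppose that both inequalities fail. Apply (A2) with $\theta=a^*e_1+t^*\iota$, and write $u^*=a^*+t^*Z$. The right side of (A2) is $O(\lambda K)=o(1)$. The rare units contribute
$$
(N/n)\{\rho(U)-1/c_0\}(U-a^*-t^*\sqrt s)
$$
to the left side. The last factor is negative because $U<K$. The contribution is thus nonnegative if $U\le a^*+t^*$. Otherwise it is at least $-N\rho(U)t^*\sqrt s/n\ge-Cc_1$.

For ordinary units, $W^*=\rho(u^*)$ and $\{\rho(u^*+x)-\rho(u^*)\}x\ge c\min(x^2,|x|)$. It follows that
$$
\lambda\|\hat\theta\|_1\lesssim c_1,\qquad\mathbb P_nBT|\hat u-u^*|\lesssim\sqrt{c_1},
$$
with constants that do not depend on $c_1$.

Each group $\{T=1,Z=\pm1\}$ contains a fraction of the sample that is bounded away from zero. By Hoeffding's inequality, the average of $\zeta$ in each group has sup norm $\lesssim\lambda$. Averaging
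$$
\hat u-u^*=(\hat a-a^*)\pm(\hat t-t^*)+\hat\theta^\top\zeta
$$
within the two groups gives $|\hat a-a^*|+|\hat t-t^*|\lesssim\sqrt{c_1}$. For small $c_1$ and large $n$, we obtain $U\ge a^*-1+\tfrac34t^*\sqrt s>K$. This contradiction proves (A13).

On the event $N\asymp np$, (A13) gives
$$
\frac1{n^2}\sum_iT_i\hat W_i^2\ge\min\left\{\frac{N\rho(K)^2}{n^2},\frac{c_1^2}{K^2N}\right\}\ge\frac{c\rho(K)}{nK}.
$$
Since $\alpha^*=0$, (A8) gives $\tilde\alpha=0$. With probability tending to one, $\hat\mu_1$ therefore equals the estimator computed with $\tilde S=\{1\}$. Given the covariates and treatments, that estimator is centered Gaussian. By (A10), its conditional variance is $\{1+o_p(1)\}n^{-2}\sum_iT_i\hat W_i^2$. This proves Theorem 2.

For Corollary 1(1), if $\liminf u\pi(-u)>0$, then $r_n\asymp n^{-1/2}$ and Theorem 1 applies. Otherwise there is a sequence tending to infinity along which $\rho(u)/u\to\infty$. Let $K_n$ move along it so slowly that the conditions of Theorem 2 hold. Then the error is not $O_p(n^{-1/2})$.

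For part (2), let $K$ maximize $\rho(u)/u$ on $[1,u_n]$. Then $\rho(K)/K=nr_n^2\to\infty$, so $K\to\infty$. Also, $K\rho(K)\le n$ implies $K\le1/r_n$, and hence $\lambda K\to0$. Theorem 2 gives the lower bound $cr_n$. ∎

### A.5 Proof of Theorem 3

*Part (1).* The expression $\{1-\pi^*\rho(u)\}(u-a_0)$ is affine in $\pi^*$, so it is at most $\kappa$ for all $\pi^*\in[c_0,1-c_0]$. Hence every unit satisfies
$$
T(\hat W-W^*)(\hat u-a_0)\ge-\kappa TW^*.
$$
Fix $\gamma\in(0,1/2)$. If $\hat u>(1-\gamma)\log n$, the left side is at least $(1-2\gamma)T\hat W\log n$ for large $n$. Apply (A2) with $\theta=a_0e_1$, and use $\mathbb P_nTW^*\to_p1$. This gives
$$
\mathbb P_nT\hat W1\{\hat u>(1-\gamma)\log n\}\le\frac{\kappa+o_p(1)}{(1-2\gamma)\log n}.
$$
These units contribute at most the square of this bound to $n^{-2}\sum_iT_i\hat W_i^2$. By (A3), the other units contribute $O_p(n^{-\gamma})$. Letting $\gamma\downarrow0$ proves part (1).

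*The example.* Let $u_\pm$ attain $G_\pm(a_0)$. Since $\kappa>0$, we have $u_-<a_0<u_+$ and $\psi_-(u_-)<0<\psi_+(u_+)$. Write $u_\pm=\bar a\pm\bar t$, and choose $q\in(0,1)$ so that
$$
q\psi_+(u_+)+(1-q)\psi_-(u_-)=0.
$$
Averaging the identities $\psi_\pm(u_\pm)(u_\pm-a_0)=\kappa$ with weights $q$ and $1-q$ gives $\kappa=2q\psi_+(u_+)\bar t$.

In (A12), take $s=\lceil(\log n/\bar t)^2\rceil$, $K=\sqrt s$ and $p=K^{1/4}/n$. For rare units, let $Z$ be uniform on $[K/2,K]$. Lemma 3 applies.

There are at most $2K^{1/4}$ rare units, and the number of treated ones tends to infinity in probability. Let $h$ be the treated unit with the largest $Z$. Then $Z_h/K\to_p1$. Among $N$ uniform points on $[K/2,K]$, the two largest are within $\sqrt K$ with probability at most $2N/\sqrt K$. Thus every other treated unit has $Z\le Z_h-\sqrt K$.

*A two-dimensional problem.* Write
$$
\ell(ae_1+t\iota)=f_n(a,t)+H_n(a,t),\qquad H_n(a,t)=\mathbb P_n(1-B)Te^{a+tZ}.
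$$
The rare units enter $f_n$ only through affine terms with coefficients $O(K^{5/4}/n)$. Hence $f_n$ and its gradient converge in probability, uniformly on compact sets, to the strictly convex function
$$
f(a,t)=E\{\pi^*R(a+tZ)-(a+tZ)\mid B=1\}
$$
and its gradient. By the choice of $q$, we have $\nabla f(\bar a,\bar t)=(0,-\kappa/\bar t)$. So $(\bar a,\bar t)$ is the unique minimizer of $f$ on $\{t\le\bar t\}$.

Since $K\sim\log n/\bar t$, the function $H_n$ tends to zero uniformly on compact subsets of $\{t<\bar t\}$. It tends to infinity uniformly on compact subsets of $\{t>\bar t\}$.

Consider any circle centered at $(\bar a,\bar t)$. For some $\gamma>0$, we have $f\ge f(\bar a,\bar t)+\gamma$ on the arc where $t\le\bar t+\gamma$. On the remaining arc, $H_n\to\infty$. At a point $(\bar a,t)$ with $t$ slightly below $\bar t$, the loss converges to a value less than $f(\bar a,\bar t)+\gamma/2$. By convexity, the minimizer $(a^\dagger,t^\dagger)$ of $f_n+H_n$ lies inside the circle. It therefore converges in probability to $(\bar a,\bar t)$.

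Put $\theta^\dagger=a^\dagger e_1+t^\dagger\iota$ and $W^\dagger=\rho(a^\dagger+t^\dagger Z)$. The first-order condition in $t$ gives
$$
\mathbb P_n(1-B)TZe^{a^\dagger+t^\dagger Z}\to_p\kappa/\bar t .
$$
Relative to unit $h$, the other units contribute at most $2K^{1/4}e^{-t^\dagger\sqrt K}$ to this sum. Consequently,
$$
m:=\frac{W_h^\dagger}n=\frac{\kappa+o_p(1)}{\log n},\qquad
\frac1n\sum_{i\ne h}(1-B_i)T_iW_i^\dagger\le e^{-c\sqrt K},\qquad
\max_iB_iW_i^\dagger\le C. \tag{A14}
$$

*Localization on $J$.* Assumption 5 implies $\lambda=o(n^{-1/4})$. The first-order conditions give $\nabla\ell(\theta^\dagger)=\mathbb P_nB(TW^\dagger-1)\zeta$. The weights $W^\dagger$ do not depend on the $\zeta_i$, so Hoeffding's inequality gives $\|\nabla\ell(\theta^\dagger)\|_\infty\lesssim\lambda$. Entrywise concentration and $s\lambda\to0$ give $\mathbb P_nBTX_JX_J^\top\succeq cI$.

If $\Delta$ is supported on $J$ and $\|\Delta\|_2=n^{-1/9}$, then $\max_i|\Delta^\top X_i|\lesssim Kn^{-1/9}\to0$. Therefore
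$$
\ell(\theta^\dagger+\Delta)-\ell(\theta^\dagger)\ge cn^{-2/9}-C\lambda Kn^{-1/9}>\lambda\|\theta^\dagger\|_1 .
$$
By convexity, every $\theta$ supported on $J$ with $\ell(\theta)\le\ell(\theta^\dagger)+\lambda\|\theta^\dagger\|_1$ satisfies
$$
\|\theta-\theta^\dagger\|_2\le n^{-1/9},\qquad\max_i|(\theta-\theta^\dagger)^\top X_i|\le n^{-1/10}. \tag{A15}
$$

*Part (2).* For the moment, solve Steps 1 and 2 using only the coordinates in $J$. The resulting $\hat\theta$ satisfies (A15). For either choice of $w_2$, both $\hat W$ and $\omega$ are then bounded on ordinary units. By (A14),
$$
\mathbb P_n\omega(\epsilon-\tilde\alpha^\top X)^2\le\mathbb P_n\omega\epsilon^2\le C.
$$
For $j\notin J$, the partial derivatives of the two losses at these solutions are
$$
\mathbb P_nB(T\hat W-1)\zeta_j\qquad\text{and}\qquad-2\mathbb P_nB\omega(\epsilon-\tilde\alpha^\top X)\zeta_j .
$$
The signs $\zeta_{ij}$ with $j\notin J$ are independent of their coefficients here. By Hoeffding's inequality, these derivatives are all strictly smaller than $\lambda$ and $\lambda'$, respectively, in absolute value.

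The restricted solutions therefore solve the full problems, and every solution vanishes outside $J$. Strict convexity on $J$ gives uniqueness. In particular, $\tilde S\subseteq J$.

On $J$ the loss $\ell$ is strictly convex, and it is coercive by (A15). Step 3 thus minimizes $\ell$ over the coordinates in $\tilde S$. Hence $\ell(\tilde\theta)\le\ell(\hat\theta)$, and (A15) holds for $\tilde\theta$, whichever set was selected. It follows that $\tilde W_i=W_i^\dagger\{1+O(n^{-1/10})\}$ uniformly in $i$. By (A14),
$$
\hat\mu_1=\mathbb P_nTW^\dagger\epsilon+O_p(n^{-1/10})=m\epsilon_h+o_p(1/\log n).
$$
The index $h$ is determined by the $(Z_i,T_i)$, so $\epsilon_h\sim N(0,1)$. Both claims in part (2) follow.

*Part (3).* Now $\omega=Te^{\hat u}$. Put $g=\mathbb P_nB\omega\epsilon X_J$, so that $\|g\|_2=O_p(Kn^{-1/2})$. For $\alpha$ supported on $J$, the objective of Step 2 equals, up to an additive constant,
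$$
F(\alpha)=\mathbb P_nB\omega(\alpha^\top X)^2-2\alpha_J^\top g+\mathbb P_n(1-B)\omega(\epsilon-\alpha^\top X)^2+\lambda'\|\alpha\|_1 .
$$
The vector $\alpha'=\epsilon_h\iota/Z_h$ fits unit $h$ exactly and has $\|\alpha'\|_1=O_p(1)$. Its fitted values are $O_p(1/K)$ on ordinary units and $O_p(1)$ on rare units. By (A14) and (A15), $F(\alpha')=O_p(K^{-2})$. On the other hand,
$$
F(\tilde\alpha)\ge c\|\tilde\alpha\|_2^2-C\|g\|_2^2+\tfrac12m(\epsilon_h-\tilde\alpha^\top X_h)^2 .
$$
Since $F(\tilde\alpha)\le F(\alpha')$ and $m\asymp1/K$, we obtain
$$
\|\tilde\alpha\|_2=O_p(1/K),\qquad\|\tilde\alpha\|_1=O_p(1),\qquad(\epsilon_h-\tilde\alpha^\top X_h)^2=O_p(1/K).
$$
The weighted residual of unit $h$ thus contributes $O_p(m^2/K)=O_p(\log^{-3}n)$ to $\hat V/n$. By (A14), all remaining terms contribute $O_p(e^{-c\sqrt K}+1/n)$. The length of $\mathcal I$ is therefore $o_p(1/\log n)$, and part (2) shows that its coverage tends to zero. ∎

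*The claims in Remark 2.* The proofs of parts (2) and (3) are unchanged if the intercepts are not penalized. The augmented estimator of Tan (2020b) equals $\mathbb P_nT\hat WY-\tilde\alpha^\top\nabla\ell(\hat\theta)$, and the last term is $O_p(\lambda)$. Its variance estimate is at most twice the version of $\hat V$ computed with that estimator and $\hat W$. The same bounds therefore apply. Finally, the unpenalized minimizer of $\ell$ on $J$ satisfies (A15), so its weighting estimator has the same limit law.

### A.6 Proof of Theorem 4

Here $\rho(u)\lesssim1+|u|$ and $r_n\asymp n^{-1/2}$. By (A3), $\|\hat\theta\|_1\le C_3/\lambda$ for some constant $C_3$. Hence
$$
\mathbb P_nT\hat W^2\lesssim1,\qquad\max_i\hat W_i^2/n\lesssim1/L\to0. \tag{A16}
$$
Put $\Gamma(\theta)=\mathbb P_nT\sigma^2(X)\rho(\theta^\top X)^2$. Since $\rho\ge1$, we have $c\le\Gamma(\hat\theta)\le C$.

*Concentration of the conditional variance.* By (A1), the difference between $\mathbb P_nT|\theta^\top X|$ and its expectation is $O_p(1)$, uniformly over $\|\theta\|_1\le C_3/\lambda$. The expectation is at least $c\|\theta\|_2$, while $\mathbb P_nT|\hat u|\lesssim1$. Thus $\|\hat\theta\|_2=O_p(1)$. With probability tending to one, $\hat\theta$ belongs to
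$$
\Theta=\{\theta:\|\theta\|_1\le C_3/\lambda,\ \|\theta\|_2\le L^{1/4}\}.
$$
For $\tau\in[0,1]$, define
$$
\Psi(\tau)=\min_{\theta\in\Theta}\{\ell(\theta)+\lambda\|\theta\|_1+\tau\Gamma(\theta)\}.
$$

Write $\ell(\theta)+\tau\Gamma(\theta)=\mathbb P_nf_\theta$. On $\Theta$ we have $f_\theta\ge-C/\lambda$ and $|f_\theta|\lesssim1+(\theta^\top X)^2$. It follows that
$$
Ef_\theta^2\lesssim1+\|\theta\|_1^2\|\theta\|_2^2\lesssim\lambda^{-2}L^{1/2}.
$$
Let $\Psi^{(i)}(\tau)$ be the value obtained when observation $i$ is replaced by an independent copy $O_i'$. Let $\theta_\tau$ be a minimizer for the original sample. It is independent of $O_i'$, and
$$
\Psi^{(i)}(\tau)-\Psi(\tau)\le n^{-1}\{f_{\theta_\tau}(O_i')+C/\lambda\}
$$
holds for every sample. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$
\operatorname{var}\Psi(\tau)\le\sum_iE\{\Psi^{(i)}(\tau)-\Psi(\tau)\}_+^2\lesssim\frac{L^{1/2}}{n\lambda^2}\lesssim L^{-1/2}. \tag{A17}
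$$

Next, let $D(\theta)^2=\mathbb P_nT\{\rho(\theta^\top X)-\hat W\}^2$. Since $R$ is convex with a Lipschitz derivative,
$$
R(u)-R(v)-\rho(v)(u-v)\ge\frac{\{\rho(u)-\rho(v)\}^2}{2\sup\rho'}.
$$
When $\hat\theta\in\Theta$, this inequality and the optimality conditions give $\ell(\theta)+\lambda\|\theta\|_1\ge\Psi(0)+cD(\theta)^2$. By (A16) and the Cauchy–Schwarz inequality, $\Gamma(\theta)\ge\Gamma(\hat\theta)-CD(\theta)$. Therefore
$$
\tau\Gamma(\hat\theta)-C\tau^2\le\Psi(\tau)-\Psi(0)\le\tau\Gamma(\hat\theta).
$$
Take $\tau=L^{-1/8}$, and define the nonrandom number $\gamma_n=E\{\Psi(\tau)-\Psi(0)\}/\tau$. By (A17),
$$
\Gamma(\hat\theta)=\gamma_n+O_p(L^{-1/8}). \tag{A18}
$$

*Part (1).* Given the covariates and treatments, $n^{1/2}\mathbb P_nT\hat W\epsilon$ is a sum of independent centered terms with total variance $\Gamma(\hat\theta)$. By (A16), the sum of their third absolute moments tends to zero. By (A18), its conditional characteristic function is $\exp(-t^2\gamma_n/2)+o_p(1)$.

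The variable $\alpha^{*\top}X-\mu_1^*$ is bounded by $C\sqrt{s_2}=o(\sqrt n)$ and has variance $v_n\le C$. Its normalized sum is a function of the covariates and has characteristic function $\exp(-t^2v_n/2)+o(1)$. Conditioning and using (3), we obtain
$$
n^{1/2}(\hat\mu_1-\mu_1^*)/(\gamma_n+v_n)^{1/2}\to_dN(0,1).
$$

By (A9), $\max_i|\delta^\top X_i|\to_p0$. Together with (A10) and (A16), this gives
$$
\hat V=\mathbb P_nT\hat W^2\epsilon^2+\mathbb P_n(\alpha^{*\top}X-\mu_1^*)^2+o_p(1).
$$
The first term has conditional mean $\Gamma(\hat\theta)$ and conditional variance $\lesssim1/L$. The second has mean $v_n$ and variance $\lesssim s_2/n$. Hence $\hat V=\gamma_n+v_n+o_p(1)$, which proves part (1).

*Part (2).* Apply (A2) with $\theta=-\beta^*$. Since $\rho$ is increasing and Lipschitz, we get $\mathbb P_nT(\hat W-W^*)^2\lesssim\lambda\|\beta^*\|_1\to0$. Conditioning on the covariates and treatments gives $\mathbb P_nT(\hat W-W^*)\epsilon=o_p(n^{-1/2})$. ∎
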